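# Primal Averaging in Dual Subgradient Methods: An Error Level of Smaller Order Than the Stepsize

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the averaged primal vectors of the dual subgradient method for convex programs with finitely many constraints. Under the Slater condition and a bound $L$ on the subgradients, Nedić and Ozdaglar showed that a constant stepsize $\alpha$ brings the cost of these averages to within the error level $\alpha L^2/2$ of the optimal value. Accuracy $\epsilon$ then takes $O(1/\epsilon^2)$ iterations.

Under the same assumptions, with $L$ independent of $\alpha$, we show that for every fixed problem the constant $L^2/2$ can be replaced by a quantity that tends to zero with $\alpha$. A suitable constant stepsize therefore needs $o(1/\epsilon^2)$ iterations. The stepsizes $c/\sqrt{k+1}$ give cost error and infeasibility $o(1/\sqrt k)$ for every $c>0$. For semialgebraic problems each of these gains is polynomial, with a problem-dependent exponent. For constant stepsizes and ordinary averages, examples show that the little-$o$ estimates cannot be replaced by any explicit better rate valid for all problems.

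**Keywords:** subgradient methods, primal recovery, constant stepsize, convergence rate.

## 1 Introduction

Lagrangian relaxation replaces a convex program with coupling constraints by a sequence of simpler subproblems. The dual subgradient method coordinates these subproblems at very little cost, since each multiplier is updated from the value of its own constraint. The subproblem solutions usually oscillate, so an approximate primal solution is obtained by averaging them.

Convergence of such averages was studied by Shor [15], Sherali and Choi [14], Larsson, Patriksson and Strömberg [7], and Gustavsson, Patriksson and Strömberg [6]. Nedić and Ozdaglar [9] obtained rates for a constant stepsize $\alpha$. Their main result, [9, Proposition 2], assumes the Slater condition and a subgradient bound $L$. It shows that the average $\hat x_k$ of the first $k$ primal vectors has constraint violation $O(1/(k\alpha))$, and that

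$$f(\hat x_k)\le f^*+\frac{\|\mu_0\|^2}{2k\alpha}+\frac{\alpha L^2}{2},\tag{1}$$

where $\mu_0$ is the initial multiplier. The last term leads to $\alpha=O(\epsilon)$ and to $O(1/\epsilon^2)$ iterations for accuracy $\epsilon$. The same order appears in Neely's drift-plus-penalty analysis [10] and, up to logarithms, in the recent adaptive methods of Prakhya, Wang and Yurtsever [12]. Grimmer and Wang [5] study related worst-case primal-dual guarantees.

The faster published guarantees that we know are of three kinds. First, some require more structure. Yu and Neely [17] assume strong convexity. Supittayapornpong, Huang and Neely [16], whose work is the closest to ours after [9], assume a unique dual solution and restart the average. They obtain $O(1/\epsilon)$ iterations under linear growth of the dual error, and $O(\epsilon^{-3/2})$ under quadratic growth. Second, some change the subproblem by adding a proximal term [18]. Third, some replace subgradient steps by cutting-plane steps [11]. These results leave open whether (1) has the right order for the ordinary method on a general convex program.

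We show that on every fixed problem the error level has smaller order than (1) suggests. Under the Slater condition and a subgradient bound independent of the stepsize, the contributions are as follows.

- Estimate (1) holds for all $k$ with $L^2/2$ replaced by a function $\eta(\alpha)\le L^2/2$ that tends to zero with $\alpha$. A suitable constant stepsize needs $o(1/\epsilon^2)$ iterations.
- Every semialgebraic problem has an exponent $\theta\in(0,1/2]$ for which the error level is $O(\alpha^{1/(1-\theta)})$ and $O(\epsilon^{-(2-\theta)})$ iterations suffice. For strictly complementary semidefinite programs with fixed trace, we may take $\theta=1/2$.
- The stepsizes $c/\sqrt{k+1}$ give error $o(1/\sqrt k)$ without tuning. Under a unique dual solution and quadratic growth, the order $O(\epsilon^{-3/2})$ of [16] improves to $o(\epsilon^{-3/2})$.
- For constant stepsizes and ordinary averages, both the little-$o$ estimates and the exponents expressed through $\theta$ are best possible.

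All these estimates depend on the problem, as they must (see Section 6). They do not contradict worst-case lower bounds in which the problem is chosen after the stepsize or the horizon.

The proof shows that the subgradients concentrate near a set on which the primal function is affine. Oscillation along this set costs nothing on average. We split the multipliers into components along and across the set. This splitting is related to the $\mathcal{VU}$-decomposition of Lemaréchal, Oustry and Sagastizábal [8] and to the drift method of Eryilmaz and Srikant [4]. Comparing iterates with nonoptimal points, as we do in Lemma 4, is familiar from last-iterate analysis [13]. Little-$o$ improvements are known for other methods, for example accelerated gradient methods [1].

Section 2 introduces the problem and the geometry of its primal function. Section 3 treats the multipliers, and Section 4 contains the main result. Section 5 considers other stepsize and averaging rules, Section 6 gives lower bounds, and Section 7 concludes.

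## 2 Primal and Dual Problems

This section fixes the setting and defines the quantities that appear in the estimates.

### 2.1 Notation and Assumptions

We write $x'y$ for the inner product, $\|\cdot\|$ and $dist$ for the Euclidean norm and distance, and $u^+$ for the componentwise positive part of $u$. The primal problem is

$$\text{minimize } f(x)\quad\text{subject to } g(x)\le0,\quad x\in X.$$

Here $f,g_1,\dots,g_m:\mathbb R^d\to\mathbb R$ are convex, $X$ is closed and convex, and the optimal value $f^*$ is finite. The problem is *semialgebraic* if $X$ and the graphs of $f$ and $g$ are semialgebraic sets. The dual function is

$$q(\mu)=\min_{x\in X}\{f(x)+\mu'g(x)\},\qquad \mu\ge0.$$

As in [9], the set $X_\mu$ of minimizers is assumed nonempty for every $\mu\ge0$.

**Assumption 1** *(Slater Condition)* Some $\bar x\in X$ satisfies $\gamma=\min_j\{-g_j(\bar x)\}>0$.

Under this assumption the dual optimal value is $f^*$, the dual optimal set $M^*$ is nonempty, and $\|\mu\|\le(f(\bar x)-q(\mu))/\gamma$ for all $\mu\ge0$ [9, Section 2.2]. For $\tau\ge0$, put

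$$h(\mu)=f^*-q(\mu),\qquad Q_\tau=\{\mu\ge0\mid h(\mu)\le\tau\},\qquad R=1+\frac{f(\bar x)-f^*}{\gamma}.$$

The sets $Q_\tau$ are compact and convex, and $\|\lambda\|\le R-1$ for $\lambda\in M^*$. We measure the accuracy of $x\in X$ by

$$\mathrm{err}(x)=f(x)-f^*+R\|g(x)^+\|.$$

Since $f(x)-f^*\ge-(R-1)\|g(x)^+\|$, we have $\|g(x)^+\|\le\mathrm{err}(x)$ and $|f(x)-f^*|\le R\,\mathrm{err}(x)$.

We fix a scalar $L>0$, which will bound the subgradients. The letter $C$ denotes positive constants that may change from line to line. They do not depend on the stepsize $\alpha$, the iteration count, or the choice of minimizers.

### 2.2 The Flat Part of the Primal Function

Define

$$p(u)=\sup_{\mu\ge0}\{q(\mu)-\mu'u\},\qquad P_\lambda(u)=p(u)+\lambda'u-f^*\quad\text{for }\lambda\in M^*.$$

These functions are convex and lower semicontinuous, with $P_\lambda\ge0$ and $P_\lambda(0)=0$. Also, $p(u)\le f(x)$ whenever $x\in X$ and $g(x)\le u$. For compact $X$, the minimax theorem gives $p(u)=\min\{f(x)\mid x\in X,\ g(x)\le u\}$.

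Fix $\mu^*\in M^*$ and let

$$K=\{u\mid \|u\|\le3L,\ P_{\mu^*}(u)=0\},\qquad V=\operatorname{span}(K\cap-K),\qquad F=K\cap V.$$

The set $F$ is compact and convex. It contains the symmetric convex set $K\cap-K$, which spans $V$. Hence it contains $\{u\in V\mid\|u\|\le r\}$ for some $r\in(0,3L]$. We put $\kappa=3L/r\ge1$, and write $\Pi$ and $\Pi^\perp$ for the orthogonal projections on $V$ and $V^\perp$.

**Lemma 1** Let Assumption 1 hold. For all $\lambda\in M^*$, $\mu\ge0$ and $u\in F$,

$$h(\mu)\ge(\lambda-\mu)'u,\qquad h(\mu)\ge r\|\Pi(\mu-\lambda)\|.$$

In particular, all dual optimal solutions have the same projection on $V$.

**Proof.** We have $q(\mu)\le p(u)+\mu'u=f^*-(\mu^*-\mu)'u$. This is the first inequality for $\lambda=\mu^*$. Maximizing over $u\in V$ with $\|u\|\le r$ gives the second. Applying the second with $\mu\in M^*$ shows that $\Pi\lambda=\Pi\mu^*$ for all $\lambda\in M^*$. Both inequalities therefore hold for every such $\lambda$. ■

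Next consider finite families of weights $c_i>0$ and vectors $u_i$, with $\sum_ic_i=1$ and $\|u_i\|\le3L$, that satisfy

$$\sum_ic_ip(u_i)-f^*+R\Big\|\sum_ic_iu_i\Big\|\le t.\tag{2}$$

For $t,\tau\ge0$, define

$$\omega(t)=\frac1{3L}\sup\Big(\sum_ic_i\,dist^2(u_i,F)\Big)^{1/2},\qquad \Delta(\tau)=\frac\tau L+\max_{\mu\in Q_\tau}dist(\mu,M^*),$$

where the supremum is over these families. Both functions are nondecreasing, and $\omega\le1$ because $0\in F$. We say that the problem *has exponent* $\theta\in(0,1/2]$ if $\omega(t)\le Ct^\theta$ for all $t\ge0$.

**Lemma 2** Let Assumption 1 hold.

(a) We have $\omega(t)\to0$ and $\Delta(t)\to0$ as $t\downarrow0$.

(b) A semialgebraic problem has some exponent $\theta$, and $\Delta(\tau)=O(\tau^{\beta})$ as $\tau\downarrow0$ for some $\beta>0$.

(c) Let $X$ be compact, $g$ affine, $\lambda\in M^*$ and $\theta\in(0,1/2]$. Suppose that

$$dist(x,X_\lambda)\le C\,(f(x)+\lambda'g(x)-f^*)^\theta\qquad\text{for all }x\in X.\tag{3}$$

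Suppose also that *strict complementarity* holds: some primal optimal $x^*$ lies in the relative interior of $X_\lambda$ and satisfies $\lambda_j-g_j(x^*)>0$ for all $j$. Then the problem has exponent $\theta$.

**Proof.** For every $\lambda\in M^*$, relation (2) implies

$$\sum_ic_iP_\lambda(u_i)+\Big\|\sum_ic_iu_i\Big\|\le t.\tag{4}$$

By Carathéodory's theorem, applied to the vectors $(u_i,p(u_i),dist^2(u_i,F))$, families with at most $m+3$ members suffice in the definition of $\omega$.

(a) Take any sequence of such families with $t\to0$. Along a subsequence, the number of members is constant, and the weights and vectors converge to limits $\bar c_i$ and $\bar u_i$. By (4) and lower semicontinuity, $\sum_i\bar c_i\bar u_i=0$, and $\bar u_i\in K$ whenever $\bar c_i>0$.

For such an index, both $\bar c_i\bar u_i$ and $-\bar c_i\bar u_i=\sum_{j\ne i}\bar c_j\bar u_j$ lie in $K$, since $K$ is convex and contains $0$. Thus $\bar u_i\in K\cap V=F$. It follows that $\sum_ic_i\,dist^2(u_i,F)\to0$ along the subsequence, which proves $\omega(t)\to0$. The claim for $\Delta$ holds because the compact sets $Q_\tau$ decrease to $M^*$.

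(b) Since the family size is bounded, the Tarski–Seidenberg theorem shows that $\omega$ is semialgebraic, and so is $\Delta$. A semialgebraic function of one variable that tends to zero as $t\downarrow0$ is $O(t^\beta)$ for some $\beta>0$ [2, Chapter 2]. As $\omega\le1$, its bound extends to all $t\ge0$ with $\theta=\min\{\beta,1/2\}$.

(c) Let $N=\{y\ge0\mid\lambda'y=0\}$ and $G=g(X_\lambda)+N$. The set $G$ is closed and convex, and $P_\lambda$ vanishes on it. By strict complementarity, $0=g(x^*)+(-g(x^*))$ lies in its relative interior.

For $u\in G$, the function $p$ is therefore affine on a segment $[-cu,u]$ with $0<c\le1$. On this segment $P_{\mu^*}$ is affine, nonnegative, and zero at the origin, so it vanishes. Hence $u\in F$ whenever $u\in G$ and $\|u\|\le3L$.

Now take any $u$ with $\|u\|\le3L$ and $p(u)<\infty$. Write $u=g(x)+y$ with $x\in X$, $y\ge0$ and $f(x)=p(u)$. Then

$$P_\lambda(u)=(f(x)+\lambda'g(x)-f^*)+\lambda'y,$$

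and both terms are nonnegative and uniformly bounded. Consequently,

$$dist(u,G)\le C\,(dist(x,X_\lambda)+\lambda'y)\le CP_\lambda(u)^\theta.$$

The projection of $u$ on $G$ has norm at most $\|u\|$, so it lies in $F$. Relation (4) and the concavity of $s\mapsto s^{2\theta}$ now give $\omega(t)\le Ct^\theta$. ■

Part (c) covers semidefinite programs. Let $X$ be the set of positive semidefinite matrices of trace one, and let $f$ and $g$ be affine. On $X$ we have $f(x)+\lambda'g(x)-f^*=\operatorname{tr}(Zx)$ for a singular matrix $Z\succeq0$. Split $x$ into blocks according to $\ker Z$ and its orthogonal complement, and put $a=\operatorname{tr}x_{22}$. Then $a\le C\operatorname{tr}(Zx)$, and in the Frobenius norm $\|x_{12}\|^2\le a$ and $\|x_{22}\|\le a$. Deleting these blocks and restoring the trace gives $dist^2(x,X_\lambda)\le4a$. This standard estimate is (3) with $\theta=1/2$.

## 3 Subgradient Method

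Starting from $\mu_0\ge0$, the method is

$$x_k\in X_{\mu_k},\qquad g_k=g(x_k),\qquad\mu_{k+1}=[\mu_k+\alpha_kg_k]^+.\tag{5}$$

The minimizers $x_k$ may be chosen arbitrarily. We write $h_k=h(\mu_k)$.

**Assumption 2** *(Bounded Subgradients)* We have $\|g_k\|\le L$ for all $k$, with the same $L$ for all sequences under consideration.

This holds, for instance, when $X$ is compact.

### 3.1 Basic Relations

The first lemma collects classical facts (see [9, 15]).

**Lemma 3** Let Assumptions 1 and 2 hold.

(a) We have $|h_{i+1}-h_i|\le\alpha_iL^2$ and, for all $\mu\ge0$,

$$\|\mu_{i+1}-\mu\|^2\le\|\mu_i-\mu\|^2-2\alpha_i(h_i-h(\mu))+\alpha_i^2L^2.$$

(b) If $\alpha_iL^2\le\tau$ for $l\le i<k$, then

$$dist^2(\mu_k,M^*)\le\max\Big\{\Delta(\tau)^2,\ dist^2(\mu_l,M^*)-\tau\sum_{i=l}^{k-1}\alpha_i\Big\}.$$

**Proof.** (a) The first claim follows from the subgradient inequalities at $\mu_i$ and $\mu_{i+1}$, together with $\|\mu_{i+1}-\mu_i\|\le\alpha_iL$. For the second, expand $\|\mu_i+\alpha_ig_i-\mu\|^2$. Then use $g_i'(\mu-\mu_i)\ge h_i-h(\mu)$ and the nonexpansiveness of the projection.

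(b) If $h_i\le\tau$, then $dist(\mu_{i+1},M^*)\le\Delta(\tau)$. Otherwise, part (a) shows that the squared distance to $M^*$ decreases by at least $\alpha_i\tau$. The claim follows by induction. ■

### 3.2 Weighted Sums of Dual Errors

A *run at scale* $\alpha$ is a stretch of $n\ge1$ consecutive iterations with stepsizes in $[\alpha/2,\alpha]$. When discussing a run, we number its iterations $0,\dots,n-1$, and sums are over this range. We choose $\lambda\in M^*$ and put

$$A=\sum_i\alpha_i,\qquad D=\|\mu_0-\lambda\|.$$

The average dual error over a long run may be of order $\alpha$. The next lemma shows that, apart from an initial term, this error cannot be concentrated on a small fraction of the iterations.

**Lemma 4** Let Assumptions 1 and 2 hold, and consider a run at scale $\alpha$. For any numbers $\delta_i\in[0,1]$, put $\sigma=(\frac1A\sum_i\alpha_i\delta_i^2)^{1/2}$. Then

$$2\sum_i\alpha_ih_i\delta_i\le\frac32D^2+\frac52\,\alpha AL^2\sigma.$$

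**Proof.** We may assume $\sigma>0$. Fix $\tau\ge0$ and let $\rho_i=dist(\mu_i,Q_\tau)$. We claim that

$$\rho_{i+1}^2\le\rho_i^2-2\alpha_i(h_i-\tau)^++\alpha_i^2L^2\,\mathbf 1\{\tau<h_i+\alpha L^2\}.$$

If $h_i>\tau$, apply Lemma 3(a) with $\mu$ equal to the projection of $\mu_i$ on $Q_\tau$. If $h_i\le\tau$, then $\rho_i=0$ and $\rho_{i+1}\le\alpha_iL$. If in addition $\tau\ge h_i+\alpha L^2$, then $h_{i+1}\le\tau$ and $\rho_{i+1}=0$. This proves the claim.

Summing and using $\rho_0\le D$, we obtain

$$2\sum_i\alpha_i(h_i-\tau)^+\le D^2+\alpha L^2\sum_i\alpha_i\mathbf 1\{\tau<h_i+\alpha L^2\}.\tag{6}$$

The case $\tau=0$ gives $2\sum_i\alpha_ih_i\le D^2+\alpha AL^2$.

Now average (6) over $\tau\in[0,T]$. Since

$$\frac1T\int_0^T(h_i-\tau)^+d\tau\ge\frac1T\int_0^{\delta_iT}(h_i-\tau)\,d\tau=h_i\delta_i-\frac{T\delta_i^2}2,$$

we get

$$2\sum_i\alpha_ih_i\delta_i-TA\sigma^2\le D^2+\frac{\alpha L^2}T\sum_i\alpha_i(h_i+\alpha L^2)\le D^2+\frac{\alpha L^2}{2T}\left(D^2+3\alpha AL^2\right).$$

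Take $T=\alpha L^2/\sigma$ and use $\sigma\le1$. ■

## 4 Approximate Primal Solutions

We first estimate the primal error over a single run. We then apply the estimate to the ordinary averages

$$\hat x_k=\frac1k\sum_{i=0}^{k-1}x_i.$$

The error level in our bounds is

$$E(\alpha)=\sup\{t\ge0\mid t\le18\kappa L^2\alpha\,\omega(t)\}.$$

Because $\omega$ is nondecreasing and at most one, Lemma 2(a) gives

$$E(\alpha)\le18\kappa L^2\alpha\;\omega(18\kappa L^2\alpha)=o(\alpha)\qquad\text{as }\alpha\downarrow0.\tag{7}$$

### 4.1 Basic Properties of the Averages over a Run

For a run at scale $\alpha$, let $w_0=\mu_0$ and $w_{i+1}=\mu_i+\alpha_ig_i$. Then $\mu_i=w_i^+$ and $\|\mu_i-w_i\|\le\alpha L$. Define

$$s_i=\frac{w_{i+1}-w_i}{\alpha_i}=g_i+\frac{\mu_i-w_i}{\alpha_i}.$$

The vector $\mu_i-w_i$ is nonnegative and orthogonal to $\mu_i$. Therefore,

$$s_i\ge g_i,\qquad\|s_i\|\le3L,\qquad f(x_i)=q(\mu_i)-\mu_i's_i.\tag{8}$$

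We also put

$$e_i=f(x_i)+\lambda's_i-f^*,\qquad t=\frac1A\Big(\sum_i\alpha_i(f(x_i)-f^*)+R\|w_n-w_0\|\Big).$$

By (8), each $e_i$ is nonnegative. By convexity and (8), the weighted average satisfies $0\le\mathrm{err}(\frac1A\sum_i\alpha_ix_i)\le t$. Moreover,

$$\sum_i\alpha_i(f(x_i)-f^*)=\sum_i\alpha_ie_i-\lambda'(w_n-w_0).\tag{9}$$

**Proposition 1** Let Assumptions 1 and 2 hold. For every run at scale $\alpha$ and every $\lambda\in M^*$:

(a) $\displaystyle\|\Pi^\perp(w_n-\lambda)\|^2+2\sum_i\alpha_ie_i\le\kappa\left(3D^2+18\,\alpha AL^2\omega(t)\right).$

(b) $\displaystyle t\le\max\Big\{\frac{3\kappa D^2+4R\|w_n-w_0\|}A,\ E(\alpha)\Big\}.$

**Proof.** (a) Let $u_i$ be the projection of $s_i$ on $F$, and let $\delta_i=\|s_i-u_i\|/(3L)\in[0,1]$. Since $p(s_i)\le f(x_i)$, the weights $\alpha_i/A$ and the vectors $s_i$ satisfy (2). Hence the number $\sigma$ of Lemma 4 is at most $\omega(t)$.

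By (8) and the first inequality of Lemma 1,

$$e_i=(\lambda-\mu_i)'s_i-h_i\le(\lambda-\mu_i)'(s_i-u_i)=[\Pi(\lambda-\mu_i)]'(s_i-u_i)+(\lambda-\mu_i)'\Pi^\perp s_i.$$

By the second inequality of Lemma 1, the first term on the right is at most $\kappa h_i\delta_i$. Put $v_i=\Pi^\perp(w_i-\lambda)$. Since $\|\Pi^\perp s_i\|\le3L\delta_i$ and $\|w_i-\mu_i\|\le\alpha L$, we obtain

$$e_i\le\kappa h_i\delta_i-v_i's_i+3\alpha L^2\delta_i.$$

From $v_{i+1}=v_i+\alpha_i\Pi^\perp s_i$ we also have

$$\|v_{i+1}\|^2\le\|v_i\|^2+2\alpha_iv_i's_i+9\alpha L^2\alpha_i\delta_i.$$

Together, these give

$$\|v_{i+1}\|^2+2\alpha_ie_i\le\|v_i\|^2+15\alpha L^2\alpha_i\delta_i+2\kappa\alpha_ih_i\delta_i.$$

Sum over the run, and use $\|v_0\|\le D$, $\sum_i\alpha_i\delta_i\le A\sigma$ and Lemma 4:

$$\|v_n\|^2+2\sum_i\alpha_ie_i\le\Big(1+\frac32\kappa\Big)D^2+\Big(15+\frac52\kappa\Big)\alpha AL^2\sigma.$$

The claim follows from $\kappa\ge1$ and $\sigma\le\omega(t)$.

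(b) By (9), part (a) and $\|\lambda\|\le R$,

$$t\le\frac{3\kappa D^2+4R\|w_n-w_0\|}{2A}+9\kappa L^2\alpha\,\omega(t).$$

One of the two terms is at least $t/2$. If it is the second, then $t\le E(\alpha)$. ■

Over $1/\alpha^2$ iterations, Lemma 3 allows the multipliers to travel a distance of order one along $M^*$. Proposition 1 rules this out.

**Lemma 5** Let Assumptions 1 and 2 hold, and fix $c_0>0$. Consider a run at scale $\alpha\le1$ with $\alpha A\le c_0$. Suppose that $\mu_0$ and $\mu_n$ are within distance $\zeta\le1$ of $M^*$, and let $\lambda$ be the projection of $\mu_0$ on $M^*$. Then

$$\|w_n-\lambda\|^2+\sum_i\alpha_ie_i\le C\left(\zeta^2+\sqrt\alpha+\omega(C\sqrt\alpha)\right),$$

where $C$ depends only on the problem, $L$ and $c_0$.

**Proof.** We have $D\le\zeta$. By the last assertion of Lemma 1, $\|\Pi(w_n-\lambda)\|\le\zeta+\alpha L$. In view of Proposition 1(a), it remains to bound $\alpha A\,\omega(t)$.

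If $A\le\alpha^{-1/2}$, this quantity is at most $\sqrt\alpha$. Otherwise, Proposition 1(b), relation (7) and $\|w_n-w_0\|\le2R+L$ give $t\le C\sqrt\alpha$. Then $\alpha A\,\omega(t)\le c_0\,\omega(C\sqrt\alpha)$. ■

### 4.2 The Error Level for a Constant Stepsize

For $\alpha_k\equiv\alpha$, under Assumptions 1 and 2, [9, Lemma 3] shows that $\|\mu_k\|\le B$ for all $k$, where

$$B=2(R-1)+\max\Big\{\|\mu_0\|,\ R-1+\frac{\alpha L^2}{2\gamma}+\alpha L\Big\}.$$

The following is our main result. Part (b) is estimate (1) with only its last term changed.

**Proposition 2** Let Assumptions 1 and 2 hold, fix $\mu_0\ge0$, and use method (5) with a constant stepsize $\alpha$.

(a) For all $k\ge1$,

$$\mathrm{err}(\hat x_k)\le\max\Big\{\frac{3B(\kappa B+4R)}{k\alpha},\ E(\alpha)\Big\}.$$

For a suitable stepsize, depending on $\epsilon$ and on the problem, $o(1/\epsilon^2)$ iterations give $\mathrm{err}(\hat x_k)\le\epsilon$.

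(b) There is a function $\eta$, depending only on the problem, $L$ and $\mu_0$, such that $0\le\eta\le L^2/2$, $\lim_{\alpha\downarrow0}\eta(\alpha)=0$, and

$$f(\hat x_k)\le f^*+\frac{\|\mu_0\|^2}{2k\alpha}+\alpha\,\eta(\alpha)\qquad\text{for all }\alpha>0,\ k\ge1.$$

(c) If the problem has exponent $\theta$, then $E(\alpha)\le C\alpha^{1/(1-\theta)}$. The stepsize $\alpha=k^{-(1-\theta)/(2-\theta)}$ then gives

$$\mathrm{err}(\hat x_k)\le Ck^{-1/(2-\theta)}.$$

**Proof.** (a) Apply Proposition 1(b) to the first $k$ iterations. Here $A=k\alpha$, $D\le B$ and $\|w_k-w_0\|\le3B$. Thus the stated bound holds for $t$, and hence for $\mathrm{err}(\hat x_k)$.

By (7), for each fixed $M$ we have $E(M\epsilon)\le\epsilon$ when $\epsilon$ is small. We can therefore choose $\alpha_\epsilon\le1$ such that, as $\epsilon\downarrow0$,

$$E(\alpha_\epsilon)\le\epsilon,\qquad\alpha_\epsilon/\epsilon\to\infty.\tag{10}$$

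With this stepsize, $\lceil C/(\epsilon\alpha_\epsilon)\rceil=o(1/\epsilon^2)$ iterations suffice.

(b) Put $S_l=\alpha\sum_{i<l}(f(x_i)-f^*)$. Sum the relations $\|\mu_{i+1}\|^2\le\|\mu_i\|^2+2\alpha\mu_i'g_i+\alpha^2L^2$ and substitute $\mu_i'g_i=f^*-f(x_i)-h_i$. As in [9], this gives

$$2S_l+\|\mu_l\|^2+2\alpha\sum_{i<l}h_i\le\|\mu_0\|^2+l\alpha^2L^2.\tag{11}$$

Let $\eta(\alpha)$ be the supremum of $(S_k-\|\mu_0\|^2/2)^+/(k\alpha^2)$ over all $k\ge1$ and all sequences satisfying Assumption 2. The asserted inequality holds by convexity of $f$, and $\eta\le L^2/2$ by (11).

Suppose that $\eta$ does not tend to zero. Then there are $\nu>0$ and a sequence of stepsizes $\alpha\to0$, with corresponding iterates and indices $k$, for which

$$S_k>\frac12\|\mu_0\|^2+\nu k\alpha^2.\tag{12}$$

After passing to a subsequence, one of three cases occurs.

*Case 1: $k\alpha^2\to\infty$.* The bound on $t$ from part (a) gives $S_k\le k\alpha t\le C+k\alpha E(\alpha)=o(k\alpha^2)$. This contradicts (12).

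*Case 2: $k\alpha^2$ has a finite positive limit.* Let $l=\lceil\alpha^{-3/2}\rceil$, so that eventually $l<k$. By (11), $S_l\le\|\mu_0\|^2/2+o(1)$. Lemma 3(b), applied from iteration $0$ with $\tau=\alpha^{1/4}$, shows that for small $\alpha$,

$$dist(\mu_i,M^*)\le\Delta(\alpha^{1/4})=o(1)\qquad\text{for all }i\ge l.$$

Lemma 5 and (9), applied to the run formed by iterations $l,\dots,k-1$, give $S_k-S_l=o(1)$. This contradicts (12).

*Case 3: $k\alpha^2\to0$.* By (11) and (12),

$$\|\mu_k\|^2+2\alpha\sum_{i<k}h_i\le k\alpha^2L^2.\tag{13}$$

We first show that $\mu_0=0\in M^*$. If $h_0>0$, Lemma 3(a) gives $h_i\ge h_0/2$ for $i\le h_0/(2\alpha L^2)$. Then (13) implies

$$\min\{k\alpha h_0,\ h_0^2/(2L^2)\}\le k\alpha^2L^2,$$

which eventually fails. So $\mu_0\in M^*$, and Lemma 3(a) gives $\|\mu_k-\mu_0\|^2\le k\alpha^2L^2\to0$. Since $\mu_k\to0$ by (13), it follows that $\mu_0=0$.

We may thus take $\lambda=0$ and $D=0$ for the run formed by the first $k$ iterations. Suppose first that $k\to\infty$. By (13), $\|w_k-w_0\|\le\alpha L(\sqrt k+1)$, so Proposition 1(b) gives $t\to0$. Proposition 1(a) then gives $S_k\le9\kappa L^2k\alpha^2\omega(t)=o(k\alpha^2)$, contradicting (12).

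Otherwise, pass to a subsequence on which $k$ is constant and each $s_i$ converges to some $\bar s_i$. We have $\|\mu_i\|\le k\alpha L$ and $p(s_i)\le f(x_i)\le f^*-\mu_i's_i$. By lower semicontinuity, $p(\bar s_i)\le f^*$. Hence

$$f(x_i)=q(\mu_i)-\mu_i's_i\le p(\bar s_i)+\mu_i'(\bar s_i-s_i)\le f^*+o(\alpha).$$

Therefore $S_k\le o(\alpha^2)$, which again contradicts (12).

(c) The inequality $t\le C\alpha t^\theta$ implies $t\le(C\alpha)^{1/(1-\theta)}$, which bounds $E(\alpha)$. Substitute the stated stepsize in part (a). ■

By Lemma 2(b), part (c) applies to every semialgebraic problem satisfying Assumptions 1 and 2. No uniqueness or nondegeneracy is needed. For the semidefinite programs described after Lemma 2, strict complementarity gives the error level $O(\alpha^2)$ and the rate $O(k^{-2/3})$.

The feasibility estimate $\|g(\hat x_k)^+\|\le B/(k\alpha)$ and the lower cost estimate of [9, Proposition 2] remain valid, since the method and the averages are unchanged.

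## 5 Modified Stepsize and Averaging Rules

The stepsizes in Proposition 2 use information about the problem. With a standard diminishing rule, a gain is obtained without that information.

**Proposition 3** Let Assumptions 1 and 2 hold, and let $\alpha_k=c/\sqrt{k+1}$ for any $c>0$. Then:

(a) $\mathrm{err}(\hat x_k)=o(1/\sqrt k)$.

(b) If the problem is semialgebraic, then $\mathrm{err}(\hat x_k)=O(k^{-1/2-\beta})$ for some $\beta>0$.

**Proof.** (a) Lemma 3(b) with $l=0$ and $\tau=cL^2$ shows that the multipliers are bounded. Applying it again with $l=\lfloor k/2\rfloor$ and $\tau=k^{-1/4}$ gives

$$dist(\mu_k,M^*)\le\Delta(k^{-1/4})\qquad\text{for all large }k.\tag{14}$$

The iterations $2^j-1,\dots,2^{j+1}-2$ form a run at scale $\alpha=c2^{-j/2}$ with $\alpha A\le c^2$. Let $\lambda$ be the dual solution nearest to its first multiplier. For large $j$, apply Lemma 5 to every initial segment of this run. We obtain numbers $\xi_j\to0$ such that $\|w_i-\lambda\|\le\xi_j$ throughout the run, endpoints included, and $\sum_i\alpha_ie_i\le\xi_j$.

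Consider any initial segment of the run. Since $1/\alpha_i$ is nondecreasing and at most $2/\alpha$, summation by parts gives

$$\Big\|\sum_is_i\Big\|=\Big\|\sum_i\frac{(w_{i+1}-\lambda)-(w_i-\lambda)}{\alpha_i}\Big\|\le\frac{4\xi_j}\alpha.$$

Since $e_i\ge0$, we also have $\sum_ie_i\le2\xi_j/\alpha$. Using $g_i\le s_i$, we conclude that on this segment

$$\sum_i(f(x_i)-f^*)+R\Big\|\Big(\sum_ig_i\Big)^+\Big\|\le\sum_ie_i+2R\Big\|\sum_is_i\Big\|\le\frac{(2+8R)\,\xi_j}\alpha.$$

Add these bounds over the segments covering iterations $0,\dots,k-1$. The finitely many runs with small $j$ contribute a constant. By convexity,

$$k\,\mathrm{err}(\hat x_k)=O\Big(1+\sum_{j:\,2^j\le k}\xi_j2^{j/2}\Big)=o(\sqrt k).$$

(b) By Lemma 2(b), relation (14) and Lemma 5, we may take $\xi_j=O(2^{-\beta j})$ for some $\beta\in(0,1/2)$. The last sum is then $O(k^{1/2-\beta})$. ■

We next discard the first half of the iterates, following the restarting idea of [16]. Let $\check x_k=\frac1k\sum_{i=k}^{2k-1}x_i$.

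**Proposition 4** Let Assumptions 1 and 2 hold. Suppose that $M^*=\{\lambda\}$, and that $h(\mu)\ge c\|\mu-\lambda\|^2$ for some $c>0$ and all $\mu\ge0$ near $\lambda$. For a constant stepsize $\alpha\le1$ and all $k\ge\alpha^{-3/2}$,

$$\mathrm{err}(\check x_k)\le\max\Big\{\frac C{k\sqrt\alpha},\ E(\alpha)\Big\}.$$

With a suitable stepsize, accuracy $\epsilon$ takes $o(\epsilon^{-3/2})$ iterations. If the problem has exponent $\theta$, it takes $O(\epsilon^{-(3-\theta)/2})$ iterations.

**Proof.** The multipliers lie in a bounded set independent of $\alpha\le1$. By convexity of $h$, the growth inequality holds on this set after decreasing $c$, and we may assume $c\le1/2$. Lemma 3(a) gives

$$\|\mu_i-\lambda\|^2\le e^{-2c\alpha i}\|\mu_0-\lambda\|^2+\frac{\alpha L^2}{2c}\le C\alpha\qquad\text{for }i\ge\alpha^{-3/2}.$$

The run formed by iterations $k,\dots,2k-1$ thus has $A=k\alpha$, $D^2\le C\alpha$ and $\|w_n-w_0\|\le C\sqrt\alpha$. The estimate follows from Proposition 1(b).

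If $\epsilon\le\alpha\le1$ and $E(\alpha)\le\epsilon$, then $k=\lceil C/(\epsilon\sqrt\alpha)\rceil$ with $C\ge1$ satisfies $k\ge\alpha^{-3/2}$ and gives accuracy $\epsilon$. Choose $\alpha$ as in (10) in general, and as a small multiple of $\epsilon^{1-\theta}$ for exponent $\theta$. ■

The growth hypothesis is known to be generic (compare [3]). To see this, let $X$ be compact and consider the constraints $g(x)\le b$. By Alexandrov's theorem, at almost every $b$ for which the Slater condition holds, there is a vector $\lambda$ such that

$$p(b+u)\le p(b)-\lambda'u+C\|u\|^2\qquad\text{for small }u.$$

The perturbed dual function satisfies $q(\mu)-\mu'b\le p(b+u)+\mu'u$, and its optimal value is $p(b)$. Taking $u$ to be a small multiple of $\lambda-\mu$ gives uniqueness and quadratic growth. Hence $o(\epsilon^{-3/2})$ iterations suffice for almost every such right-hand side.

## 6 Lower Bounds

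This section shows that the orders in Proposition 2 cannot be improved, even with one constraint. Let $\psi:[0,1]\to[0,1]$ be continuous, convex and increasing, with $\psi(0)=0$. Consider the problem in $x=(y,z)$:

$$\text{minimize } z-y\quad\text{subject to } y\le0,\quad (y,z)\in X,\tag{15}$$

where $X=\{(y,z)\mid |y|\le2,\ \psi((|y|-1)^+)\le z\le1\}$.

Here $f^*=0$ and $L=2$. The Slater vector $(-1,0)$ gives $R=2$, so $\mathrm{err}(y,z)=z+|y|$. The Lagrangian is $z+(\mu-1)y$, and $M^*=\{1\}$. We start at $\mu_0=0$ and select the minimizer $(1,0)$ whenever $\mu_k=1$.

**Proposition 5** Consider method (5) with a constant stepsize on problem (15).

(a) Let $\varphi$ be any positive function with $\varphi(a)\to0$ as $a\downarrow0$. There are a function $\psi$ and integers $k_j\to\infty$ with the following properties, where $a_j=k_j^{-1/2}$:

- The stepsize $a_j$ gives $\liminf_kf(\hat x_k)\ge f^*+a_j\varphi(a_j)$.
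- Every stepsize gives $\mathrm{err}(\hat x_{k_j})\ge\varphi(a_j)/\sqrt{k_j}$.

(b) For $\theta\in(0,1/2]$ and $\psi(s)=s^{1/\theta}$, the problem has exponent $\theta$, and there is $c>0$ with the following properties:

- Every stepsize $\alpha\le1/4$ gives $\liminf_kf(\hat x_k)\ge f^*+c\,\alpha^{1/(1-\theta)}$.
- Every stepsize gives $\mathrm{err}(\hat x_k)\ge c\,k^{-1/(2-\theta)}$ for all $k\ge2$.

**Proof.** Fix $a\in(0,1/4]$. Let $\chi(a)\ge0$ be a lower bound on the $z$-coordinate of every Lagrangian minimizer with $|\mu-1|\ge a/2$. Write $\hat x_k=(\hat y_k,\hat z_k)$. Note that $y_i\in[1,2]$ when $\mu_i\le1$, and $y_i\in[-2,-1]$ otherwise.

Suppose $\alpha\ge a$. Two consecutive multipliers either differ by at least $\alpha$, or the second is zero. In both cases one of them satisfies $|\mu-1|\ge a/2$. Hence $\hat z_k\ge\chi(a)/3$ for $k\ge2$.

Suppose $\alpha\le a$. By induction, the projection is never active and $\min\{k\alpha,1/2\}\le\mu_k\le3/2$. Hence $\hat y_k=\mu_k/(k\alpha)$ is at least $\min\{1,1/(2ka)\}$, and it tends to zero as $k\to\infty$.

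It follows that the stepsize $a$ gives $\liminf_kf(\hat x_k)\ge\chi(a)/3$. It also follows that every stepsize gives

$$\mathrm{err}(\hat x_k)\ge\min\Big\{1,\ \frac1{2ka},\ \frac{\chi(a)}3\Big\}\qquad\text{for }k\ge2.\tag{16}$$

To find $\chi$, observe that for $\mu\ne1$ a minimizer has $z=\psi(s)$, where $s$ minimizes $\psi(s)-|\mu-1|s$ over $[0,1]$.

(a) Choose integers $16\le k_1<k_2<\cdots$ with $\varphi(a_j)\le2^{-j}/12$. Let $\psi$ have slope $a_j/4$ on $(2^{-j},2^{1-j})$ for $j\ge1$. If $|\mu-1|\ge a_j/2$, then $s\ge2^{1-j}$. We may therefore take $\chi(a_j)=2^{-j}a_j/4\ge3a_j\varphi(a_j)$. Both claims follow, because $1/(2k_ja_j)=a_j/2\ge a_j\varphi(a_j)$.

(b) We have $X_1=[-1,1]\times\{0\}$ and $dist((y,z),X_1)\le2z^\theta$ on $X$. Lemma 2(c), with $x^*=(0,0)$, gives exponent $\theta$. Direct minimization shows that we may take $\chi(a)=(\theta a/2)^{1/(1-\theta)}$. This proves the first claim. For the second, use (16) with $a=\frac14k^{-(1-\theta)/(2-\theta)}$. ■

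When $1/\theta$ is an integer, the problem in part (b) is semialgebraic. Thus no single exponent serves all semialgebraic problems.

The same example shows why $\eta$ must depend on the problem. For a given $\alpha\le1/4$, the choice $\psi(s)=\alpha s/4$ gives an error level of at least $\alpha/12$, while $L$, $\gamma$ and $R$ stay fixed.

## 7 Conclusions

Under the Slater condition and uniformly bounded subgradients, the error level of primal averaging is $o(\alpha)$ on every fixed convex program. It is polynomially smaller than $\alpha$ on every semialgebraic one. Neither result requires a change to the method. The gain is specific to the primal sequence: in problem (15) we have $h(\mu)\ge|\mu-1|$, so the average of the dual errors $h_k$ stays at least of order $\alpha$.

The constant $\kappa$ and the function $\omega$ are generally unknown in advance. Our estimates therefore describe the behavior of the method but do not replace the computable stopping criteria of [9]. It would be useful to estimate these quantities from the iterates, and to determine whether the orders in Proposition 4 are sharp.
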